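\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{Spectrum Assignment in HetNets with Concave Revenue: Two Unregulated Small-Cell Networks Match Any Larger Number of Self-Financing Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dividing a small-cell band among more service providers increases competition, but leaves each cell with less bandwidth. We ask how many small-cell networks a regulator should want. We use the heterogeneous network model of Chen, Berry, Honig and Subramanian, in which capacity is density times bandwidth, cost is proportional to density, and prices clear the market. We allow any number of providers, continuous investment and unequal costs. If revenue is concave in the rate supplied, then any outcome with three or more small-cell networks that cover their own costs, however it is regulated, yields no more welfare than an unregulated duopoly on a dedicated band of the same width. For a common $\alpha$-fair utility we apply this to the three-stage investment game. Pure equilibria with separate service, small-cells denser than macro-cells and no dominant macro-cell provider are weakly dominated by a duopoly once they have three networks, or four if spectrum is restricted. With equal costs and sufficiently cheap cells, the best division of a dedicated band is a single license for $\alpha\le\alpha^*\approx0.783$ and two equal licenses otherwise. Finally, with equal costs and $K$ classes of $\alpha$-fair users, the largest fraction of optimal welfare that assignments and restrictions can guarantee is exactly $2/(eK)$.
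\end{abstract}

\section{Introduction}\label{Sec:Intro}
When a regulator releases a band for small-cells, it must decide how to divide the band among service providers (SPs). Once the networks have been built, this decision mainly affects how bandwidth is split between macro- and small-cells. Before they are built, it also determines the cost of capacity, since an SP with half the bandwidth needs twice as many cells to carry the same traffic. More licenses therefore mean lower markups and higher costs.

Chen, Berry, Honig and Subramanian \cite{CBHS} give a model of a heterogeneous network (HetNet) that contains both effects. They determine how a restricted band should be divided between two SPs whose investments are sunk. They then study investment without restrictions, for a monopolist and for two SPs with a binary choice. They point out that continuous investment under competition is difficult to analyze, and they leave open the joint treatment of restrictions and investment, as well as users with different utilities. The assignment problem with endogenous investment combines these questions.

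We show that this problem has an answer that holds for a broad class of demands, and for all costs and market sizes. Suppose that revenue is concave and that three or more small-cell networks each pay for themselves. Leave the cheapest network with its bandwidth, give the rest of the small-cell band to one rival, and let the two invest as they please. Welfare does not fall. This is so even if a fully informed regulator chose the original investments, so the comparison needs no model of how the original SPs compete.

\subsection{Contributions}
The main results are as follows.

1. \emph{Two networks suffice}: Theorem~\ref{Thm:Main} proves the comparison above for concave revenue, any number of SPs and unequal costs. It covers both separate and mixed service. Concave revenue implies elastic demand, and elasticity matters: with equal costs, a duopoly equilibrium at which demand is inelastic is strictly worse than some self-financing outcome with three networks (Proposition~\ref{Prop:Converse}).

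2. \emph{The continuous investment game}: When SPs can change their bandwidth split after investing, an SP might run small-cells at a loss to protect its macro-cell revenue. For a common $\alpha$-fair utility, Theorem~\ref{Thm:Game} bounds this incentive. It applies to pure equilibria with separate service, densities above one and macro-cell shares of at most $1/(1+\alpha)$. Such an equilibrium is weakly dominated by a duopoly if it has at least three networks and no restrictions, or at least four networks and arbitrary restrictions.

3. \emph{Assignment without knowledge of demand}: Theorem~\ref{Thm:Free} replaces any division of a dedicated band among three or more SPs by a division between two. The new division does not depend on demand, and it gives weakly lower prices in every market with concave revenue.

4. \emph{Social welfare analysis}: For a common $\alpha$-fair utility, equal costs and sufficiently cheap cells, Theorem~\ref{Thm:Alpha} finds the best division of a dedicated band. For $K$ classes of $\alpha$-fair users and equal costs, Theorem~\ref{Thm:Limit} shows that the best welfare guarantee is exactly $2/(eK)$. Its upper bound covers any number of SPs, any holdings and restrictions, and mixed equilibria of the three-stage game.

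\subsection{Related Work}
The model is that of \cite{CBHS}. Bandwidth requirements are also studied in \cite{CBHS2}, and unlicensed access in \cite{CBHS3}. The economy of scale created by multiplying cells and bandwidth is emphasized by Peha \cite{Peha}, who studies the trade-off between the cost of capacity and market concentration. Elliott \emph{et al.} \cite{EHIS} quantify the trade-off between scale and market power in an estimated model of the French mobile market. Our results concern a simpler technology, but bound the useful number of networks uniformly over demands and costs.

Weighing cost savings against market power goes back to Williamson \cite{Williamson}. Farrell and Shapiro \cite{FS} determine when a Cournot merger lowers price, and the proof of Theorem~\ref{Thm:Free} uses their comparison of summed markups. Mankiw and Whinston \cite{MW} show that free entry can be excessive. These papers compare one market equilibrium with another, whereas Theorem~\ref{Thm:Main} compares an equilibrium with every self-financing outcome that has more networks. In this respect it resembles the theorem of Bulow and Klemperer \cite{BK}, although there the simple market needs one more competitor and here it has fewer. Lower costs do not by themselves give the result, since helping a small Cournot firm can reduce welfare \cite{LO}. Regulation of a single firm without subsidies is studied in \cite{WZ}.

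Efficiency bounds for Cournot markets with given costs appear in \cite{AR,TX}. The constant $2/e$ for one isoelastic demand is known; see \cite{AR,BHM}. Our worst-case example follows the idea that demands with nearly equal profit at many prices make monopoly inefficient \cite{KS}. What we add is the exact dependence on $K$ and the fact that no division of the spectrum removes the loss.

Section~\ref{Sec:Model} gives the model. Section~\ref{Sec:Number} studies the number of networks, Section~\ref{Sec:SW} analyzes the welfare of the best assignment, and Section~\ref{Sec:Conclusions} concludes. Proofs are in the appendices.

\section{System Model}\label{Sec:Model}
We follow \cite{CBHS}, with spectral efficiency and macro-cell density normalized to one.

\subsection{SPs}
There are finitely many SPs. SP $i$ holds bandwidth $B_i$, where $\sum_iB_i\le B$. It chooses a small-cell density $\lambda_i\ge0$ at cost $I_i\lambda_i$, where $I_i>0$ is its \emph{cell cost}, and allocates bandwidth $b_i$ to small-cells. Its macro- and small-cell capacities are
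\begin{equation}
x_i=B_i-b_i,\qquad y_i=\lambda_ib_i,
\end{equation}
and the totals are $X$ and $Y$. An \emph{outcome} specifies $(B_i,b_i,\lambda_i)$ for all $i$. SP $i$ \emph{operates a network} if $y_i>0$. Its \emph{unit cost} of small-cell capacity is $c_i=I_i/b_i$.

\subsection{Users}
Mobile users can use only macro-cells, while fixed users can use either tier. There are finitely many classes of users. Each has a continuous, increasing, strictly concave utility $u$, differentiable on $(0,\infty)$, with $u(0)=0$ and $u'(\infty)=0$. Let $P_m$, $P_f$ and $P_a$ be the inverse demands of the mobile users, the fixed users and all users. As in \cite{CBHS}, mobile users have priority in macro-cells and prices clear the market:
\begin{equation}\label{Eqn:Prices}
p_S=\min\{P_f(Y),P_a(X+Y)\},\qquad p_M=\max\{P_m(X),P_a(X+Y)\}.
\end{equation}
We take (\ref{Eqn:Prices}) as the outcome of the pricing stage throughout. Service is \emph{separate} if $p_S<p_M$.

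Let $U(X,Y)$ be the users' total utility, so that $\partial U/\partial Y=p_S$. SP $i$ earns $p_Mx_i+p_Sy_i-I_i\lambda_i$, and social welfare is
\begin{equation}
\SW=U(X,Y)-\sum_iI_i\lambda_i .
\end{equation}

A market has \emph{concave revenue} if $ZP_f(Z)$ and $ZP_a(Z)$ are concave on $(0,\infty)$. Being positive, they are then nondecreasing, so demand has elasticity at least one. The condition holds if all users share a utility for which $ru'(r)$ is concave. Examples are $\log(1+r)$ and the $\alpha$-fair utilities
\begin{equation}
u(r)=\frac{r^{1-\alpha}}{1-\alpha},\qquad \alpha\in(0,1).
\end{equation}
For a common $\alpha$-fair utility, with masses $N_m,N_f>0$ of mobile and fixed users, $P_m(X)=(N_m/X)^\alpha$ and $P_f(Y)=(N_f/Y)^\alpha$.

\subsection{Spectrum Assignments and the Sequential Game}
An \emph{assignment} specifies the holdings and restrictions $\underline b_i\le b_i\le\overline b_i$, where $0\le\underline b_i\le\overline b_i\le B_i$. The lower bound is the restriction of \cite{CBHS}. The upper bound lets the regulator reserve spectrum for macro-cells. SP $i$ is \emph{unrestricted} if $\underline b_i=0$ and $\overline b_i=B_i$. Given an assignment, the SPs play in three stages:
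\begin{enumerate}
\item They simultaneously choose densities.
\item Having seen the densities, they simultaneously choose bandwidth splits.
\item Prices are determined by (\ref{Eqn:Prices}).
\end{enumerate}
Equilibria are subgame perfect and pure unless stated otherwise.

An assignment is \emph{dedicated} if each SP may use only one tier. The macro-cell capacity $X$ is then fixed, and the small-cell licensees play a Cournot game with unit costs $c_i$ and inverse demand $P(Y)=p_S$. A \emph{duopoly} is a dedicated assignment with two small-cell licensees. Their investments and prices are not regulated.

\subsection{Self-Financing Networks}
A network is \emph{self-financing} if its small-cell revenue covers its investment, that is, $p_Sy_i\ge I_i\lambda_i$, or equivalently $p_S\ge c_i$. An outcome is self-financing if all its networks are.

This class contains every outcome that a regulator could impose without subsidies or cross-subsidies. It also contains every equilibrium of a dedicated assignment, and every equilibrium of any assignment if splits are chosen before or together with densities. Indeed, in those games an SP can set its density to zero without changing any other capacity, and by (\ref{Eqn:Prices}) this does not lower its macro-cell revenue. Section~\ref{Sec:Game} treats splits chosen after densities.

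\section{The Number of Small-Cell Networks}\label{Sec:Number}

\subsection{Comparison with a Duopoly}
Consider an outcome with at least three networks. Let the \emph{leader} $\ell$ be a network with the lowest unit cost, and let $\mathcal O$ be the set of the other networks. We define the \emph{consolidated duopoly} as follows. The leader keeps its small-cell bandwidth $b_\ell$. A member of $\mathcal O$ with the lowest cell cost receives all the remaining small-cell bandwidth. The macro-cell bandwidth $X$ goes to any third SP, for macro-cell use only.

\begin{theorem}\label{Thm:Main}
Suppose that revenue is concave. For every self-financing outcome with at least three networks, the consolidated duopoly has an equilibrium, and each of its equilibria has at least the social welfare of that outcome. More generally, this holds for any outcome with at least three networks in which
\begin{equation}\label{Eqn:Cover}
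\sum_{i\in\mathcal O}\frac{p_Sy_i}{I_i\lambda_i}\ge2 .
\end{equation}
(See Appendix~\ref{App:Main} for proof.)
\end{theorem}

In particular, a regulator dividing a dedicated band never needs more than two licensees. An equilibrium with three or more networks is covered by the theorem. One with fewer remains an equilibrium when the idle licenses are withdrawn. The theorem makes no comparison with regulated outcomes that have only one or two networks.

The reason for the result is that a self-financing network needs bandwidth of at least $I_i/p_S$, however little traffic it carries. Two such networks therefore hold enough spectrum to create one rival whose unit cost is at most half the price. The proof shows that facing such a rival is at least as good for welfare as ordering the leader to supply the whole original market.

Capacity need not be exactly proportional to bandwidth. If it is $\lambda_ib_i^\gamma$ with $\gamma\in(0,1]$, then pooling $k-1$ self-financing networks gives a unit cost of at most $p_S(k-1)^{-\gamma}$. The same proof covers self-financing outcomes with $k\ge1+2^{1/\gamma}$ networks.

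The next result shows the role of elasticity. It does not assume concave revenue.

\begin{proposition}\label{Prop:Converse}
Suppose that all SPs have the same cell cost. Consider a duopoly equilibrium in which both licensees operate networks, $P$ is differentiable at $Y$, and $-YP'(Y)>P(Y)$. Then some self-financing outcome with three networks has the same bandwidth in each tier, the same prices and strictly higher welfare. (See Appendix~\ref{App:Converse} for proof.)
\end{proposition}

Thus the conclusion of Theorem~\ref{Thm:Main} fails in any market whose best duopoly operates at such a point.

\subsection{The Three-Stage Game}\label{Sec:Game}
In the timing of \cite{CBHS}, an SP that cancels its small-cells changes its rivals' splits. A rival left with most of the small-cell market may move bandwidth to macro-cells and depress the macro-cell price. An SP might accept a small-cell loss to prevent this, so self-financing has to be proved.

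\begin{theorem}\label{Thm:Game}
Let users have a common $\alpha$-fair utility. Consider any assignment and a pure equilibrium of the three-stage game in whose outcome service is separate, every network has density greater than one, and $x_i\le X/(1+\alpha)$ for all $i$.

1. Every network of an unrestricted SP is self-financing. Hence, if all SPs are unrestricted and there are at least three networks, the conclusion of Theorem~\ref{Thm:Main} holds.

2. Under arbitrary restrictions, that conclusion holds if there are at least four networks.

(See Appendix~\ref{App:Game} for proof.)
\end{theorem}

The condition on $x_i$ is met whenever no SP has more than half of the macro-cell market. Densities above one are also assumed in the binary game of \cite{CBHS}. The proof requires pure splits only on the equilibrium path and after one SP deviates to zero density. We do not assert that every assignment has such an equilibrium.

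The argument avoids computing the bandwidth equilibrium, which is the obstacle identified in \cite{CBHS}. It shows that if canceling a network reduces its owner's macro-cell revenue, then exactly one rival has moved toward macro-cells. It then bounds that move by the revenue of the canceled network.

\subsection{Unknown Demand}
A license may cover many areas, with different demands and different sets of active SPs. We next give one duopoly that serves users at least as well in all of them.

Consider a dedicated assignment of small-cell bandwidth $b$ to $n\ge3$ licensees, each with positive bandwidth. Sort their unit costs as $c_{(1)}\le\dots\le c_{(n)}$ and, separately, their cell costs as $I_{(1)}\le\dots\le I_{(n)}$. The \emph{proportional duopoly} leaves $X$ unchanged and divides $b$ between the two SPs with the lowest cell costs in the ratio $I_{(1)}/c_{(1)}:I_{(2)}/c_{(2)}$. With equal cell costs, it scales up the two largest licenses.

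\begin{theorem}\label{Thm:Free}
In every market with concave revenue, both prices in every equilibrium of the proportional duopoly are at most those in every equilibrium of the original dedicated assignment. If users have a common $\alpha$-fair utility and the original equilibrium has separate service, then total profit and social welfare are also at least as high. (See Appendix~\ref{App:Free} for proof.)
\end{theorem}

The proportional duopoly is unchanged when all cell costs are multiplied by a common factor. The areas may therefore differ in construction costs as well as in demand.

\section{Social Welfare Analysis}\label{Sec:SW}

\subsection{One Licensee or Two}
We now solve the assignment problem for a dedicated band with $\alpha$-fair users. Let $\beta=(1-\alpha)/\alpha$ and
\begin{equation}
E_1=(2-\alpha)(1-\alpha)^\beta,\qquad E_2=\frac{3-\alpha}{2}\Big(\frac{2-\alpha}{4}\Big)^\beta .
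\end{equation}

\begin{theorem}\label{Thm:Alpha}
Let users have a common $\alpha$-fair utility, and let all SPs have cell cost $I$. Fix bandwidths $X,b>0$ for the two tiers with $I<(1-\alpha)b\,(N_m/X)^\alpha$. The largest equilibrium welfare over dedicated assignments to any number of SPs is
\begin{equation}\label{Eqn:Best}
\frac{N_m^\alpha X^{1-\alpha}}{1-\alpha}+\max\{E_1,E_2\}\,\frac{N_f}{\beta}\Big(\frac bI\Big)^\beta .
\end{equation}
The equation $E_1=E_2$ has a unique root $\alpha^*\approx0.783$ in $(0,1)$. A single small-cell license is optimal if $\alpha\le\alpha^*$, and two equal licenses are optimal if $\alpha\ge\alpha^*$. (See Appendix~\ref{App:Alpha} for proof.)
\end{theorem}

The condition on $I$ says that a small-cell monopolist would charge less than the macro-cell price. A planner using the same two bands obtains (\ref{Eqn:Best}) with the maximum replaced by one. For $\alpha>\alpha^*$ a second network is strictly better, so the bound of two licensees cannot be lowered.

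\subsection{The Limit of Spectrum Assignment}
Finally, we compare the best assignment with the welfare $\SW^*$ of the best outcome. A \emph{$K$-class market} has at most $K$ classes of users. Each class is either mobile or fixed and has its own $\alpha_k$-fair utility, with $\alpha_k\in(0,1)$. All SPs have the same cell cost. Revenue need not be concave.

\begin{theorem}\label{Thm:Limit}
For every $K\ge1$, the following hold.

1. Every $K$-class market has an assignment to a single SP under which an equilibrium exists and every equilibrium has $\SW\ge\frac{2}{eK}\SW^*$.

2. For every $\delta>0$ there is a $K$-class market in which every Nash equilibrium of the three-stage game, pure or mixed, under every assignment to any number of SPs, has expected welfare at most $(\frac{2}{eK}+\delta)\SW^*$.

(See Appendix~\ref{App:Limit} for proof.)
\end{theorem}

The worst case has only fixed users, whose utilities are nearly linear to very different degrees. A single licensee serves little more than the class with the least elastic demand. Further licenses do not help, because an SP with at most half of the band has at least twice the lowest possible unit cost, and almost no demand remains at that price.

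\section{Conclusions}\label{Sec:Conclusions}
We studied spectrum assignment when SPs choose their small-cell investments. With concave revenue, an unregulated duopoly does at least as well as any self-financing outcome with three or more networks, so a dedicated band never needs a third licensee. The best assignment can still be far from optimal when users are diverse. Better guarantees then require instruments other than holdings and tier restrictions.

These conclusions rely on the economy of scale in the model and on users regarding the SPs' services as identical. For splits chosen after investment, Theorem~\ref{Thm:Game} leaves open mixed equilibria, mixed service, densities of at most one, a dominant macro-cell SP, and exactly three networks under restrictions. Differentiated services and shared infrastructure are other directions for future work.

\begin{thebibliography}{99}
\bibitem{CBHS} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``Competitive resource allocation in HetNets: the impact of small-cell spectrum constraints and investment costs,'' arXiv:1704.05190, 2017.
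\bibitem{CBHS2} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``The impact of small-cell bandwidth requirements on strategic operators,'' arXiv:1701.02384, 2017.
\bibitem{CBHS3} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``The impact of unlicensed access on small-cell resource allocation,'' arXiv:1601.05839, 2016.
\bibitem{Peha} J. M. Peha, ``Cellular economies of scale and why disparities in spectrum holdings are detrimental,'' \emph{Telecommunications Policy}, vol. 41, 2017.
\bibitem{EHIS} J. T. Elliott, G. V. Houngbonon, M. Ivaldi, and P. T. Scott, ``Market structure, investment, and technical efficiencies in mobile telecommunications,'' \emph{Journal of Political Economy}, vol. 133, 2025.
\bibitem{Williamson} O. E. Williamson, ``Economies as an antitrust defense: the welfare tradeoffs,'' \emph{American Economic Review}, vol. 58, 1968.
\bibitem{FS} J. Farrell and C. Shapiro, ``Horizontal mergers: an equilibrium analysis,'' \emph{American Economic Review}, vol. 80, 1990.
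\bibitem{MW} N. G. Mankiw and M. D. Whinston, ``Free entry and social inefficiency,'' \emph{RAND Journal of Economics}, vol. 17, 1986.
\bibitem{BK} J. Bulow and P. Klemperer, ``Auctions versus negotiations,'' \emph{American Economic Review}, vol. 86, 1996.
\bibitem{LO} S. Lahiri and Y. Ono, ``Helping minor firms reduces welfare,'' \emph{Economic Journal}, vol. 98, 1988.
\bibitem{WZ} J. Wei and D. Zou, ``Regulating a monopolist without subsidy,'' arXiv:2512.06525, 2025.
\bibitem{AR} S. P. Anderson and R. Renault, ``Efficiency and surplus bounds in Cournot competition,'' \emph{Journal of Economic Theory}, vol. 113, 2003.
\bibitem{TX} J. N. Tsitsiklis and Y. Xu, ``Efficiency loss in a Cournot oligopoly with convex market demand,'' arXiv:1203.6675, 2012.
\bibitem{BHM} D. Bergemann, T. Heumann, and S. Morris, ``Procurement without priors: a simple mechanism and its notable performance,'' arXiv:2512.09129, 2025.
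\bibitem{KS} M. Kremer and C. M. Snyder, ``Preventives versus treatments,'' \emph{Quarterly Journal of Economics}, vol. 130, 2015.
\bibitem{Rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{Thm:Main}}\label{App:Main}
Fix $X$. Let $P(Y)=p_S$, $R(Y)=YP(Y)$ and $F(Y)=U(X,Y)$. The function $P=F'$ is continuous, strictly decreasing and tends to zero.

\begin{lemma}\label{Lem:Cournot}
If the market has concave revenue, then $R$ is concave and nondecreasing, and every dedicated assignment has an equilibrium. Consider an equilibrium with $Y>0$, price $p=P(Y)$ and shares $s_i=y_i/Y$. Then $s_i>0$ if and only if $c_i<p$, and
\begin{gather}
c_i\ge p(1-s_i)\quad\text{for all licensees } i,\label{Eqn:Share}\\
0\le R'_+(Y)\le p-\sum_i(p-c_i)^+\le R'_-(Y),\label{Eqn:Sum}
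\end{gather}
where $R'_\pm$ are the one-sided derivatives.
\end{lemma}

\begin{IEEEproof}
A positive concave function on $(0,\infty)$ is an infimum of affine functions $g+mZ$ with $g,m\ge0$. Applying this to $ZP_a(Z)$ writes $YP_a(X+Y)$ as an infimum of the concave nondecreasing functions $gY/(X+Y)+mY$. By (\ref{Eqn:Prices}), $R$ is concave and nondecreasing. The same argument applied to $R$ shows that each licensee's profit is concave in its own capacity.

Profits are continuous, including at zero, because $y_iP(Y)\le R(Y)\le F(Y)-F(0)$. Sufficiently large capacities give negative profit. A game with compact interval strategy sets and continuous payoffs that are concave in the player's own strategy has a pure equilibrium \cite{Rosen}.

Since $YP'_\pm(Y)=R'_\pm(Y)-p$, the optimality conditions are
\[
p-c_i\le s_i\big(p-R'_+(Y)\big)\ \text{ for all }i,\qquad
p-c_i\ge s_i\big(p-R'_-(Y)\big)\ \text{ if }s_i>0 .
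\]
Here $R'_-(Y)<p$, since otherwise $R$ would be linear on $[0,Y]$ and $P$ would be constant there. The characterization of $s_i>0$ and (\ref{Eqn:Share}) follow. Summing over the active licensees gives (\ref{Eqn:Sum}).
\end{IEEEproof}

\begin{lemma}\label{Lem:Half}
Suppose that revenue is concave, and let $Y>0$. If a duopoly has unit costs $c_1>0$ and $0<c_2\le P(Y)/2$, then each of its equilibria has welfare at least $F(Y)-c_1Y$.
\end{lemma}

\begin{IEEEproof}
Choose units so that $Y=P(Y)=1$. Let the equilibrium have capacities $y_1,y_2$, total $Q$, price $p$ and shares $s_1,s_2$. We have $Q>0$ because $c_2<P(1)$. Put $\theta_i=c_i/p$. By (\ref{Eqn:Share}),
\begin{equation}\label{Eqn:Theta}
s_2\le\theta_1,\qquad s_1\le\theta_2,\qquad \theta_1+\theta_2\ge1 .
\end{equation}
We must show that $\Delta=\int_1^QP(z)\,dz-c_1y_1-c_2y_2+c_1$ is nonnegative.

\emph{Case A: $p>1$.} Here $Q<1$ and
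\[
\Delta=(c_1-c_2)y_2-\int_Q^1\big(P(z)-c_1\big)\,dz .
\]
By (\ref{Eqn:Theta}), $s_1<1/2$ and $c_1-c_2\ge p-2c_2\ge p-1$. The first term is therefore at least $(p-1)Q/2$. If $c_1\ge p$, the integral is nonpositive and we are done.

Otherwise let $m=R'_+(Q)\ge0$. By (\ref{Eqn:Sum}), $p-c_1\le c_2-m\le(1-m)/2$. Concavity gives $1=R(1)\le pQ+m(1-Q)$, that is, $(1-m)(1-Q)\le(p-1)Q$. Hence the integral is at most $(p-c_1)(1-Q)\le(p-1)Q/2$.

\emph{Case B: $p\le1$.} Let $t=1/p$ and $\bar\theta=s_1\theta_1+s_2\theta_2<1$. Integration by parts gives
\[
\Delta=\int_p^1P^{-1}(v)\,dv+R(Q)(1-\bar\theta)-(1-c_1).
\]
Since $R$ is nondecreasing, $P^{-1}(v)\ge1/v$ for $v\le1$ and $R(Q)\ge1$. It thus suffices to prove
\begin{equation}\label{Eqn:Goal}
\bar\theta-\theta_1/t\le\log t .
\end{equation}
If $\bar\theta\le\theta_1$, the left side is at most $\bar\theta(1-1/t)\le\log t$. Otherwise $s_2>0$, $\theta_2<1$ and $d=\theta_2-\theta_1>0$. By (\ref{Eqn:Theta}), $\bar\theta=\theta_1+s_2d\le\theta_1(1+d)$. The left side of (\ref{Eqn:Goal}) is then at most
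\[
A=\theta_1(1+d-1/t).
\]

If $t\ge2$, the two factors of $A$ sum to at most $2-1/t$, so $A\le(1-\frac1{2t})^2$. This is less than $0.67<\log2$ when $t\le e$, and less than one when $t>e$.

If $1\le t\le2$, use $\theta_2\le t/2$. It gives $\theta_1\le t/2-d$ and, by (\ref{Eqn:Theta}), $d\le2\theta_2-1\le w$, where $w=t-1$. Hence
\[
A\le\frac w2+d\Big(\frac t2+\frac1t-1\Big)-d^2\le\frac w2+d\Big(\frac12-d\Big).
\]
For $w\le1/4$ this is at most $w-w^2\le\log(1+w)$. For $1/4\le w\le1$ it is at most $w/2+1/16$. That line lies below the concave function $\log(1+w)$ at both endpoints, and therefore on the whole interval. This proves (\ref{Eqn:Goal}).
\end{IEEEproof}

We now prove the theorem. A self-financing outcome with at least three networks satisfies (\ref{Eqn:Cover}). Let $j\in\mathcal O$ be the SP that receives the pooled bandwidth. Its new unit cost $c$ satisfies
\[
\frac1c\ge\sum_{i\in\mathcal O}\frac{b_i}{I_j}\ge\sum_{i\in\mathcal O}\frac{b_i}{I_i}\ge\frac2{p_S}.
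\]
Consolidation leaves $X$, and hence $P$ and $F$, unchanged. The original outcome has welfare at most $F(Y)-c_\ell Y$, because $c_\ell$ is the lowest unit cost of any network. Lemma~\ref{Lem:Cournot} gives existence, and Lemma~\ref{Lem:Half} with $(c_1,c_2)=(c_\ell,c)$ gives the comparison.

\section{Proof of Proposition \ref{Prop:Converse}}\label{App:Converse}
Let $p=P(Y)$, $\varepsilon=-YP'(Y)/p>1$ and $\theta_i=c_i/p$. The first-order conditions are $\theta_i=1-\varepsilon s_i$, so $\sigma=\theta_1+\theta_2=2-\varepsilon<1$. The harmonic mean $h=2\theta_1\theta_2/\sigma$ satisfies $h\le\sigma/2<1/2$. The duopoly's average unit cost, divided by $p$, is
\[
s_1\theta_1+s_2\theta_2=\frac{\sigma-\sigma^2+\sigma h}{2-\sigma}
=h+\frac{(1-\sigma)(\sigma-2h)}{2-\sigma}\ge h .
\]
With common cell cost $I$, the duopoly uses bandwidth $2I/(ph)$.

Give bandwidth $I/p$ to each of two SPs, so that they break even at price $p$. The remainder is $(I/p)(2/h-2)>I/(ph)$, so a third SP holding it has unit cost below $ph$. Let the first two supply a sufficiently small positive capacity, and let the third supply the rest of $Y$. All three networks are self-financing, prices are unchanged, and the total investment cost is strictly lower.

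\section{Proof of Theorem \ref{Thm:Game}}\label{App:Game}
Fix a network $i$, and let primes denote the continuation equilibrium after it deviates to $\lambda_i=0$. Let $L_i=p_Mx_i-p_M'x_i'$ be the macro-cell revenue that it loses. Since the deviation is not profitable,
\begin{equation}\label{Eqn:Exit}
I_i\lambda_i\le p_Sy_i+L_i .
\end{equation}
If $L_i\le0$, the network is self-financing. Suppose therefore that $L_i>0$, which implies $x_i>0$. Write $m_l=x_l/X$ and $s_l=y_l/Y$.

\emph{Step 1: Consequences of $L_i>0$.} After the deviation, SP $i$'s revenue is strictly increasing in its macro-cell capacity, so $x_i'=B_i-\underline b_i\ge x_i$. By (\ref{Eqn:Prices}),
\begin{equation}\label{Eqn:After}
p_M'x_i'\ge x_i'(N_m/X')^\alpha=m_i'N_m^\alpha (X')^{1-\alpha}.
\end{equation}
The right side increases in $x_i'$ when the rivals' capacities are fixed. Thus $L_i>0$ implies that $X'>X$, that $m_i'<m_i$, and that the set $J=\{l\ne i:x_l'>x_l\}$ is nonempty.

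Define $\psi(q,Q)=Q^{-\alpha}(1-\alpha q/Q)$. Under separate service, the marginal revenues of SP $l$ are $N_m^\alpha\psi(x_l,X)$ and $N_f^\alpha\psi(y_l,Y)$. Increasing first $Q$ and then $q$ shows that
\begin{equation}\label{Eqn:Mono}
\psi(\tilde q,\tilde Q)<\psi(q,Q)\quad\text{if }\tilde q>q,\ \tilde Q\ge Q,\ \frac qQ\le\frac1{1+\alpha}.
\end{equation}

\emph{Step 2: Optimality of the rivals' splits.} On the equilibrium path, each $l\in J$ could move bandwidth to macro-cells. Therefore
\begin{equation}\label{Eqn:OnPath}
p_M(1-\alpha m_l)\le\lambda_lp_S(1-\alpha s_l).
\end{equation}
In particular $\lambda_l>0$. Also $b_l>0$, so $l$ operates a network, $\lambda_l>1$ and $y_l'<y_l$.

After the deviation, $l$ could move bandwidth back to small-cells. If $Y'/N_f<X'/N_m$, a small such move would increase its total capacity in a market with one price, and so increase its revenue. Hence $Y'/N_f\ge X'/N_m$. The move then stays in the region where the prices are $P_m$ and $P_f$, and its unprofitability gives $\lambda_lp_S'(1-\alpha s_l')\le p_M'(1-\alpha m_l')$. Together with (\ref{Eqn:OnPath}) and (\ref{Eqn:Mono}), this yields
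\begin{equation}\label{Eqn:Ratio}
\frac{\psi(y_l',Y')}{\psi(y_l,Y)}\le\frac{\psi(x_l',X')}{\psi(x_l,X)}<1\qquad\text{for }l\in J .
\end{equation}

\emph{Step 3: Exactly one rival moves toward macro-cells.} Let $\xi=X'/X>1$ and $\eta=Y'/Y>0$. Suppose that $\eta>1$. Since $m_i'<m_i$, some $l\ne i$ has $m_l'>m_l$. This SP belongs to $J$ and has $s_l'<s_l$, so (\ref{Eqn:Ratio}) gives $\eta>\xi$. Service is then separate after the deviation as well.

Since $s_i'=0<s_i$, some $k$ has $s_k'>s_k$. This SP has moved toward small-cells, so $m_k'<m_k$. Its optimality conditions give the reverse of the first inequality in (\ref{Eqn:Ratio}), and hence $\eta<\xi$. This is a contradiction, so $\eta\le1$.

Now (\ref{Eqn:Mono}), applied from $(y_l',Y')$ to $(y_l,Y)$, and (\ref{Eqn:Ratio}) show that every $l\in J$ has $s_l'>1/(1+\alpha)>1/2$. Thus $J$ consists of one SP, say $j$.

\emph{Step 4: The size of the move.} Let $\delta=x_j'-x_j$, $M=1-\alpha s_j$ and $w=1-\eta$. Put $o=(Y-y_j)/Y$ and $o'=(Y'-y_j')/Y$. No SP other than $i$ and $j$ reduces its small-cell capacity, so $o-o'\le s_i$. By (\ref{Eqn:Ratio}),
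\[
1-\alpha+\alpha o'/\eta\le M\eta^\alpha\le M(1-\alpha w).
\]
As $M=1-\alpha+\alpha o$, this says that $o'/\eta\le o-Mw$. Since $0\le o'\le o'/\eta$, we obtain $Mw\le o-o'$. Also $\lambda_j\delta=y_j-y_j'=Y\big(w-(o-o')\big)$. Consequently
\[
M\lambda_j\delta\le Y(1-M)(o-o')\le\alpha s_jy_i ,
\]
and (\ref{Eqn:OnPath}) gives
\begin{equation}\label{Eqn:Move}
p_M(1-\alpha m_j)\,\delta\le\alpha s_j\,p_Sy_i .
\end{equation}

\emph{Step 5: Proof of part 1.} Suppose that $i$ is unrestricted. Then $x_i'=x_i+b_i$. On the path it could move bandwidth to small-cells, so
\[
p_M(1-\alpha m_i)b_i\ge(1-\alpha s_i)p_Sy_i\ge s_jp_Sy_i .
\]
Since $\alpha m_i\le1-\alpha m_j$, (\ref{Eqn:Move}) implies $\alpha m_i\delta\le(1-\alpha m_i)b_i$. It follows that
\[
\xi^\alpha\le1+\frac{\alpha(b_i+\delta)}X\le1+\frac{b_i}{x_i}=\frac{x_i'}{x_i}.
\]
By (\ref{Eqn:After}), $L_i\le0$, a contradiction. Thus (\ref{Eqn:Exit}) proves part 1.

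\emph{Step 6: Proof of part 2.} In general, (\ref{Eqn:After}) and $x_i'\ge x_i$ give
\[
p_M'x_i'\ge p_Mx_i(1+\delta/X)^{-\alpha}\ge p_Mx_i-\alpha m_ip_M\delta .
\]
For each network let $g_i=L_i^+/(p_Sy_i)$. If $g_i>0$, then (\ref{Eqn:Move}) shows that
\[
g_i\le\frac{s_jm_i}{1-\alpha m_j}\quad\text{for some }j\ne i .
\]
Let $j^*$ have the largest small-cell share. If $j\ne j^*$, then $s_j\le1/2$. Since $1-\alpha m_j\ge\max\{1/2,m_i\}$, we then have $g_i\le\min\{m_i,1/2\}$. In all cases, therefore, $g_{j^*}\le1/2$ and $g_i\le m_i/(1-m_{j^*})$ for $i\ne j^*$. Hence $\sum_ig_i\le3/2$. (If $X=0$, all the $g_i$ vanish.)

With at least four networks, $\mathcal O$ has at least three members. By (\ref{Eqn:Exit}), the ratios $I_i\lambda_i/(p_Sy_i)$ of any three sum to at most $9/2$. By the Cauchy--Schwarz inequality, their reciprocals sum to at least $9/(9/2)=2$. This gives (\ref{Eqn:Cover}), and Theorem~\ref{Thm:Main} applies.

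\section{Proof of Theorem \ref{Thm:Free}}\label{App:Free}
Write $c_1\le\dots\le c_n$ for the sorted unit costs. The duopoly has unit costs $tc_1$ and $tc_2$, where $t=(I_{(1)}/c_1+I_{(2)}/c_2)/b$. The rearrangement inequality gives $b\ge\sum_jI_{(j)}/c_j$. Since the $I_{(j)}$ are nondecreasing,
\begin{equation}\label{Eqn:t}
t\le\frac{1/c_1+1/c_2}{\sum_j1/c_j}<1 .
\end{equation}
Let the original equilibrium have total capacity $Y$ and price $p$. The claim is immediate if $Y=0$, so let $Y>0$. Define
\[
\Lambda(v)=\sum_j(v-c_j)^+,\qquad \tilde\Lambda(v)=(v-tc_1)^++(v-tc_2)^+ .
\]

We claim that $\tilde\Lambda(p)>\Lambda(p)$. If at most two SPs are active, this follows from $t<1$. Suppose that $k\ge3$ are active. For $j\le k$ let $\theta_j=c_j/p$ and $a_j=1-\theta_j$, and put
\[
\varepsilon=\sum_{j=1}^ka_j,\qquad\sigma=\sum_{j=3}^ka_j,\qquad S=\frac1{\theta_1}+\frac1{\theta_2},\qquad T=\sum_{j=3}^k\frac1{\theta_j}.
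\]
By (\ref{Eqn:Sum}), $\varepsilon\le1$. Hence $\theta_1\ge a_2+\sigma$ and $\theta_2\ge a_1+\sigma$, where $a_1\ge a_2\ge\sigma/(k-2)$. It follows that $\sigma S\le2(k-2)/(k-1)\le k-2<T$. By (\ref{Eqn:t}),
\[
t(\theta_1+\theta_2)\le\frac{S(2-\varepsilon+\sigma)}{S+T}<\frac{(2-\varepsilon)S+T}{S+T}\le2-\varepsilon .
\]
Thus $\tilde\Lambda(p)>p\varepsilon=\Lambda(p)$, as claimed.

Let a duopoly equilibrium have total $\tilde Y$ and price $\tilde p$. We have $\tilde Y>0$ because $tc_1<p$. Suppose that $\tilde Y<Y$. The function $v-\tilde\Lambda(v)$ is nonincreasing for $v\ge tc_1$, so (\ref{Eqn:Sum}) and concavity give
\[
p-\Lambda(p)\le R'_-(Y)\le R'_+(\tilde Y)\le\tilde p-\tilde\Lambda(\tilde p)\le p-\tilde\Lambda(p).
\]
This contradicts the claim. Hence $\tilde Y\ge Y$, and both prices weakly fall.

In the $\alpha$-fair case, service remains separate and macro-cell revenue is unchanged. The shares are $s_j=(1-c_j/p)^+/\alpha$ originally and $\tilde s_j=(1-tc_j/\tilde p)^+/\alpha$, $j=1,2$, in the duopoly. Each set sums to one, so $\tilde p/t\ge p$ and $\tilde s_j\ge s_j$ for $j=1,2$. With $r=\sum_{j\ge3}s_j$,
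\[
\sum_j\tilde s_j^2-\sum_js_j^2\ge2s_2r-s_3r\ge0 .
\]
Total small-cell profit equals $\alpha R(Y)\sum_js_j^2$, so it weakly rises. User surplus also weakly rises, and therefore so does welfare.

\section{Proof of Theorem \ref{Thm:Alpha}}\label{App:Alpha}
Let $c=I/b$. By hypothesis, service is separate whenever $p_S\le c/(1-\alpha)$. By concavity of profit, a single licensee sets the price $c/(1-\alpha)$. Any outcome has $\SW\le F(Y)-cY$, and this bound increases in $Y$ while $P(Y)>c$. Equilibria with a higher price are therefore no better than the single license. By Theorem~\ref{Thm:Main}, it remains to consider equilibria with separate service and at most two networks.

In such an equilibrium, $c_i=p(1-\alpha s_i)$ for each network and $pY=N_fp^{-\beta}$. Welfare minus the mobile users' utility is
\[
\frac{N_f}\beta\,p^{-\beta}\Big(1+(1-\alpha)\sum_is_i^2\Big).
\]
The bandwidth constraint is $p\ge c\sum_i(1-\alpha s_i)^{-1}$, where the sum is over the networks. Divide the displayed welfare by $N_fc^{-\beta}/\beta$. One network gives at most $E_1$. Two networks with $v=s_1s_2\in(0,1/4]$ give at most
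\[
E(v)=\Big(\frac{1-\alpha+\alpha^2v}{2-\alpha}\Big)^\beta\big(2-\alpha-2(1-\alpha)v\big),\qquad E(1/4)=E_2 .
\]

If $\alpha\le2/3$, then $E(v)<(2-\alpha)(\frac{2-\alpha}4)^\beta\le E_1$. For larger $\alpha$, the tangent of the concave function $\log E$ at $v=1/4$ gives
\[
\log E(v)\le\log E_2+\frac{(1-\alpha)(2\alpha^2-7\alpha+4)^+}{(3-\alpha)(2-\alpha)^2}.
\]
The last term vanishes for $\alpha\ge0.72$. For $2/3\le\alpha\le0.72$ it is at most $\frac13\cdot\frac29/(2.28\cdot1.28^2)<0.02$, while
\[
\log\frac{E_2}{E_1}=\beta\log\frac{2-\alpha}{4(1-\alpha)}-\log\frac{4-2\alpha}{3-\alpha}
\le\frac12\log\frac87-\log\frac{64}{57}<-0.04 .
\]
Thus $E(v)\le\max\{E_1,E_2\}$ for all $\alpha$.

To locate the threshold, put $z=1-\alpha\in(0,1/3]$. Then
\[
\frac1\beta\log\frac{E_2}{E_1}=\log\frac{1+z}{4z}-(1-z)G(z),\qquad
G(z)=\int_0^1\frac{d\tau}{(1+z\tau)(2+z\tau)} .
\]
The logarithm has derivative at most $-9/4$, while $0<G\le1/2$ and $|G'|\le3/8$. The right side is therefore strictly decreasing. It tends to $+\infty$ as $z\to0$ and is negative at $z=1/3$. It has a unique zero, which evaluation places at $z\approx0.217$.

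A single license attains $E_1$. For $\alpha\ge2/3$, two equal licenses satisfy the first-order conditions at the price $4c/(2-\alpha)\le c/(1-\alpha)$. This is an equilibrium by concavity, and it attains $E_2$.

\section{Proof of Theorem \ref{Thm:Limit}}\label{App:Limit}
Let $I$ be the common cell cost and $D$ the fixed users' demand.

\emph{Part 1.} We use one of two assignments to a single SP. Reserving all spectrum for macro-cells gives welfare $W_M=U(B,0)$. This is optimal if there are no fixed users, so assume that there are some. Reserving all spectrum for small-cells gives a monopolist with unit cost $I/B$. Choose the unit of money so that this cost is one, and write
\[
D(p)=\sum_kD_k(p),\qquad D_k(p)=a_kp^{-\eta_k},\qquad \eta_k=1/\alpha_k>1 .
\]
The profit $(p-1)D(p)$ vanishes at $p=1$ and at infinity, so it has a maximizer $p>1$. Let $\pi$ and $W_S$ be the profit and welfare at any such maximizer.

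The first-order condition says that the mean of the $\eta_k$ under the weights $D_k(p)/D(p)$ is $p/(p-1)$. By Jensen's inequality, user surplus is
\[
\sum_k\frac{pD_k(p)}{\eta_k-1}\ge p(p-1)D(p)=p\pi .
\]
Hence $W_S\ge(1+p)\pi$.

Class $k$ alone has monopoly price $p_k=\eta_k/(\eta_k-1)$, profit $\pi_k\le\pi$, and welfare $(1+p_k)\pi_k$ at that price. If $p\ge p_k$, the preceding bound gives $W_S\ge(1+p_k)\pi_k$. If $p<p_k$, class $k$ by itself contributes at least this much. The optimal surplus of class $k$ is
\[
V_k=\int_1^\infty D_k(v)\,dv=p_k^{\,p_k/(p_k-1)}\pi_k\le\frac e2(1+p_k)\pi_k\le\frac e2W_S .
\]
The first inequality is Jensen's inequality for the mean of $\log v$ over $[1,p_k]$.

An optimal outcome needs only one SP, since pooling all cells and bandwidth reduces neither capacity. If there are no mobile users, only the total capacity $B-b+\lambda b$ matters, so $b\in\{0,B\}$ is optimal. Then $\SW^*=\max\{W_M,\sum_kV_k\}$. If there is a mobile class, there are at most $K-1$ fixed classes, and subadditivity of concave utility gives $\SW^*\le W_M+\sum_kV_k$. In both cases $\SW^*\le\frac{eK}2\max\{W_M,W_S\}$.

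\emph{Part 2.} Fix $\gamma\in(0,1)$ and a large $h\ge2$. Let $I=B$, and take $K$ fixed classes with
\[
D(p)=\sum_{k=1}^Kw_k(\eta_k-1)p^{-\eta_k},\qquad\eta_k=h^k,\qquad w_1=1+\gamma,\quad w_k=1\ \ (k\ge2).
\]
All capacity $z$ sells at the single price $P(z)=D^{-1}(z)$. Let $R(z)=zP(z)$, which is increasing, and put $\phi(z)=R(z)-z$ and $S(z)=\int_0^zP(v)\,dv-z$. We have $\SW^*\ge\max S=K+\gamma$.

For $p\ge1$,
\[
\phi(D(p))=\sum_kw_k\,f_{\eta_k}\big(\eta_k(p-1)\big),\qquad f_\eta(v)=(1-1/\eta)\,v\,(1+v/\eta)^{-\eta}.
\]
As $\eta\to\infty$, $f_\eta(v)\to ve^{-v}$ uniformly on $[0,\infty)$. Indeed, the convergence is locally uniform and $f_\eta(v)\le v(1+v/2)^{-2}$ for $\eta\ge2$. At most one of the $K$ arguments lies in $[h^{-1/3},h^{1/3}]$, and the terms with arguments outside this interval tend to zero uniformly.

Let $q_1=D(1+1/h)$ and $q_2=D(1+(1-\gamma)/h)>q_1$. As $h\to\infty$,
\begin{gather*}
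\phi(q_1)\to\frac{1+\gamma}e,\qquad
\limsup_{h\to\infty}\,\sup_{z\ge q_2}\phi(z)\le\max\Big\{(1-\gamma^2)e^{\gamma-1},\frac1e\Big\}<\frac{1+\gamma}e,\\
S(q_2)\to(1+\gamma)(2-\gamma)e^{\gamma-1},\qquad D(3/2)\to0 .
\end{gather*}
So there is $\kappa>0$, depending only on $\gamma$, such that $\phi(z)\le\phi(q_1)-\kappa$ for all $z\ge q_2$ and all large $h$.

Consider any assignment and any Nash equilibrium. Let SP 1 have the largest $\overline b_i$. Put $z_i=\lambda_i\overline b_i$ and $V=\sum_{i\ge2}z_i$. For $i\ge2$ we have $\overline b_i\le B/2$, so these SPs together spend at least $2V$. Their revenue is at most
\[
R(V+B)\le\tfrac32\big(V+B+D(3/2)\big).
\]
Each can secure nonnegative profit by not investing. Hence $\mathbb E V\le\zeta$, where $\zeta=3B+3D(3/2)$.

Take $h$ large and $B$ small enough that $2\zeta+4B<\kappa$. We claim that $z_1\le q_2$ almost surely. This is clear if $\overline b_1=0$. Otherwise SP 1 pays $cz_1$, where $c=B/\overline b_1\ge1$. Since $P(q_1)\le2$, any choice $z_1\ge q_2$ earns at most
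\[
R(z_1+B)-cz_1\le R(z_1)+2B-cz_1 .
\]
Choosing $z_1=q_1$ and then $b_1=\overline b_1$ earns, whatever the rivals' splits, at least
\[
q_1P(q_1+V+B)-cq_1\ge R(q_1)-2(V+B)-cq_1 .
\]
Densities are chosen simultaneously, so the distribution of $V$ does not depend on SP 1's choice. In expectation the second choice is better by at least $\kappa-2\zeta-4B>0$, which proves the claim.

The function $S$ is concave with $0\le S'(q_2)\le1$. Total capacity is at most $z_1+V+B$ and total cost is at least $z_1+V$. Therefore
\[
\mathbb E\,\SW\le\mathbb E\,S(z_1+V+B)+B\le S(q_2)+\zeta+2B .
\]
This bound is the same for all assignments and equilibria. Letting $h\to\infty$ and $B\to0$, and then $\gamma\to0$, its ratio to $K+\gamma$ tends to $2/(eK)$.

\end{document}
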